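# How Many Process Slots Does Online Offloading of Splittable Tasks Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a task is split over several edge nodes, every piece occupies a process slot. Ma *et al.* formulated the resulting online problem, ROTO-LP. We ask how many slots a node needs to recover the competitive ratio $1-1/e$, which is optimal when slots are unlimited. We consider identical nodes with capacity $B$ and $d$ slots, and splittable tasks that have demand at least $b$, pay a common unit price, and never depart. We first show that no deterministic algorithm beats $1-(1+1/d)^{-d}$, even if every task is as large as a node. Coming within $\varepsilon$ of $1-1/e$ deterministically therefore takes $\Omega(1/\varepsilon)$ slots. We then propose the randomized Layered Ranking (LR) algorithm, which needs only $B/b+O(\log(1/\varepsilon))$ slots against an oblivious adversary. If $B$ and all demands are multiples of a known quantum $g$, LR attains exactly $1-1/e$ with $B/b+O(1+\log(B/g))$ slots. Both guarantees hold against an optimum that ignores the slot constraints.

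## 1 INTRODUCTION

An edge node is limited by its computing capacity and by the number of tasks it can run at once. Ma *et al.* [1] captured both limits in the revenue-driven online task offloading (ROTO) problem. Its relaxation, ROTO-LP, has an unusual feature: a task may be divided arbitrarily, but each piece takes a whole process slot, however small the piece is. For ROTO-LP they proposed a level balancing algorithm and stated an approximation factor of $2(1+\xi)\ln(d+1)$. Here $d$ is the largest number of slots of a node, and $\xi$ measures price variation.

Under a common price and without slot constraints, the problem is fractional online matching, whose optimal ratio is $1-1/e$ [2], [3], [4]. However, the standard optimal algorithms may put arbitrarily many pieces on one node. This suggests the question studied here: *how many slots does it take to get $1-1/e$ back?*

One can cut tasks into small chunks and apply an AdWords algorithm [4], [5], [6]. The resulting guarantees need on the order of $1/\varepsilon$ slots for a loss of $\varepsilon$. We show that this is unavoidable for deterministic algorithms, and that randomization reduces the dependence on $\varepsilon$ exponentially.

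Our algorithm divides each node into layers and fills each layer in a random order of the nodes. A piece that is too small to deserve a slot enters a fair lottery. The resulting error changes the size of the node's next layer. These random sizes are correlated with the remaining demand, and the main step of the analysis shows that the correlation costs nothing.

For identical nodes, a common price and no departures, our results are as follows.

- With demands of at least $B/d$, as assumed in [1], the optimal deterministic ratio is $1-1/e-\Theta(1/d)$ (Theorems 1 and 3).
- With demands of at least $b$, LR achieves $1-1/e-\varepsilon$ using $B/b+O(\log(1/\varepsilon))$ slots (Theorem 4). In particular, its loss is $2^{-\Omega(d)}$ if demands are at least $(1+\eta)B/d$ for a fixed $\eta>0$.
- If $B$ and all demands are multiples of $g$, LR achieves exactly $1-1/e$ using $B/b+O(1+\log(B/g))$ slots (Theorem 5).
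- Some spare slots are necessary against the optimum that ignores slots. With $d=\lceil B/b\rceil$, every randomized algorithm can be forced to lose $\Omega(1/d^2)$ for a suitable $b$ (Theorem 2).

Section 2 reviews earlier work. Section 3 gives the model and the hardness results. Section 4 presents and analyzes the algorithms, and Section 5 concludes.

## 2 RELATED WORK

Karp *et al.* [2] introduced the Ranking algorithm and the bound $1-1/e$. Kalyanasundaram and Pruhs [3] showed that $1-(1+1/d)^{-d}$ is the optimal deterministic ratio when each server holds $d$ indivisible unit requests. Theorem 1 extends their hardness result to algorithms that choose the sizes of the pieces. Mehta *et al.* [4] and Buchbinder *et al.* [5] treated small requests of varying size. Theorem 3 is an adaptation of the primal-dual method of [5].

The closest guarantees we know are due to Udwani [6]. For requests whose size does not depend on the server, he obtained the ratio $(1-1/e)/(1+\rho)$, where $\rho$ is the largest ratio of size to capacity. For unit requests he obtained exactly $1-1/e$, as did Albers and Schubert [7]. In our setting these results call for about $1/\varepsilon$ and $B/g$ slots, respectively. We replace both quantities by their logarithms, added to $B/b$. For indivisible requests with general bids, Panigrahi and Zhang [8] recently showed that $1-1/e$ is unattainable.

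Splittable items with a bounded number of pieces per bin have been studied in bin packing [9], [10]. There the objective is the number of bins, and any item may use any bin. Buchbinder *et al.* [11] studied when a fractional online matching can be rounded without loss.

LR borrows several known ideas. Each layer runs the fractional form of Ranking that appears in [6]. Its analysis deletes one node and uses monotonicity, as in [12], [13]. The lotteries use systematic sampling [14]. What we add is the passing of rounding errors from layer to layer, and Lemma 3, which shows that this is lossless.

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Computation Task Model

Tasks arrive one at a time. Task $i$ reveals a demand $b_i\ge b$ and a set $C(i)$ of reachable nodes. The lower bound $b>0$ is known in advance. As in the program (8)–(13) of [1], allocated resources are never released.

Every served unit of demand earns revenue 1. If all unit prices instead lie within a factor $1+\xi$ of each other, our guarantees hold after division by $1+\xi$.

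Some restriction on the prices of *different* tasks is needed. Offer one node up to $n$ tasks of demand equal to its capacity, with prices $2,4,\dots,2^n$. Let $x_s$ be the expected served fraction of task $s$. A ratio $c$ on every prefix requires $\sum_{s\le i}2^{s-i}x_s\ge c$ for each $i$, and summing over $i$ gives $c\le 2/n$.

### 3.2 Edge Node Execution Model

Node $j$ has capacity $B_j$ and $V_j$ slots. Let $\omega_{ij}\ge0$ be the amount of task $i$ served by node $j$, with $\omega_{ij}=0$ for $j\notin C(i)$. We require

$$\sum_j\omega_{ij}\le b_i\quad\forall i,\qquad \sum_i\omega_{ij}\le B_j\quad\forall j,\tag{1}$$

$$|\{i:\omega_{ij}>0\}|\le V_j\quad\forall j.\tag{2}$$

The nodes are *identical* if $B_j=B$ and $V_j=d$ for all $j$.

### 3.3 Problem Formulation

**Problem 1.** *When task $i$ arrives, irrevocably choose the amounts $\omega_{ij}$, subject to (1) and (2), so as to maximize $\mathrm{ALG}=\sum_{i,j}\omega_{ij}$.*

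Let OPT be the offline optimum, and let $\mathrm{OPT}^*\ge\mathrm{OPT}$ be the optimum without (2). An algorithm has ratio $c$ against a benchmark if $E[\mathrm{ALG}]$ is at least $c$ times that benchmark on every input fixed in advance. The constraints must hold on every run.

**Theorem 1.** *Let $1\le K\le d$ be integers. On identical nodes with all demands equal to $B/K$, no deterministic algorithm has a ratio above $1-(1+1/d)^{-d}$ against OPT.*

**Proof.** Let $B=1$ and $Q=(1+1/d)^d$. Define $P_j=\prod_i(1+\omega_{ij})$ over the tasks seen so far. By (1), (2) and the AM–GM inequality, $P_j\le Q$.

Start with $m$ active nodes. In round $t=1,\dots,m$, present $K$ tasks that reach all active nodes. Then deactivate an active node with the smallest $P_j$, and call this value $\lambda_t$. Put $\lambda_0=1$. Serving each round on the node it deactivates gives $\mathrm{OPT}=m$.

Let $\Phi$ be the sum of $P_j$ over the active nodes. It starts at $m$ and ends at 0. During round $t$ every active node has $P_j\ge\lambda_{t-1}$, so a piece of size $\omega$ raises $\Phi$ by at least $\lambda_{t-1}\omega$. If the algorithm serves $a_t\le1$ in round $t$, then

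$$0\ge m+\sum_t(a_t\lambda_{t-1}-\lambda_t)=m-\sum_t(1-a_t)\lambda_{t-1}-(\lambda_m-1)\ge m-Q(m-\mathrm{ALG})-Q.$$

Hence $\mathrm{ALG}\le(1-1/Q)m+1$. Let $m\to\infty$. □

The next theorem uses the triangular input of [2]. Its first part is classical.

**Theorem 2.** *On identical nodes with all demands equal to $B$, no randomized algorithm has a ratio above $1-1/e$ against OPT. If $B=d$ and all demands equal $b=1+1/(4d)$, none has a ratio above $1-1/e-1/(960d^2)$ against $\mathrm{OPT}^*$.*

**Proof.** We begin with the second claim. Take $n$ groups of $4d+1$ nodes. In each of $n$ rounds, present $4d^2$ tasks that reach all active groups, and then deactivate a uniformly random active group. The demand of a round equals the capacity of a group, so $\mathrm{OPT}^*$ fills every node.

Pick a uniformly random node of the group deactivated in round $t$. Let $X$ be its load, and let $M$ be its number of pieces larger than $b/2$. Each task has at most one such piece. Given the history through the allocations of round $s\le t$, this group is uniform among the $n-s+1$ active groups. With $H_t=\sum_{s\le t}1/(n-s+1)$, we get

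$$E[X]\le d\min\{1,H_t\},\qquad E[M]\le dH_t/b.\tag{3}$$

We also have $X\le d-(d-M)/4$. This is clear if $M=d$. If $M\le d-1$, it follows from

$$X\le Mb+(d-M)b/2\le d+\tfrac14-(d-M)/2.$$

Suppose that $1\le H_t\le1+1/(8d)$. Then $d-E[M]\ge1/(8b)\ge1/10$, and so $E[X]\le d-1/40$.

As $n\to\infty$, $H_{\lfloor xn\rfloor}\to-\ln(1-x)$. The average of $\min\{1,H_t\}$ therefore tends to $1-1/e$. The fraction of rounds with $1\le H_t\le1+1/(8d)$ tends to $e^{-1}(1-e^{-1/(8d)})\ge1/(24d)$. Each such round loses a further $1/(40d)$ of a group's capacity, which proves the second claim.

For the first claim, use groups of one node and one task per round. Then $\mathrm{OPT}=nB$ and, as in (3), $E[X]\le B\min\{1,H_t\}$. □

## 4 ALGORITHMIC DESIGN

We first match the order of the loss in Theorem 1 (Section 4.1). We then describe LR (Section 4.2), analyze it (Section 4.3), and remove its loss for quantized demands (Section 4.4).

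### 4.1 The Deterministic Algorithm

Let the nodes be identical, scale so that $B=d$, and assume $b\ge1$. Put $\gamma=1+1/\lfloor b\rfloor\le2$ and $Q=(1+\gamma/d)^{d/\gamma}$. Node $j$ keeps the product $P_j$ of $1+p/d$ over the amounts $p$ it has received.

Cut task $i$ into $\lfloor b_i\rfloor$ equal chunks, whose size lies in $[1,\gamma]$. For each chunk, choose $j\in C(i)$ with the smallest $P_j$. If $P_j<Q$, serve as much of the chunk as fits on $j$. Discard whatever is not served.

**Theorem 3.** *On identical nodes with $B=d$ and $b\ge1$, this algorithm is feasible. Its ratio against $\mathrm{OPT}^*$ is at least*

$$\frac{1-1/Q}{1+d^{-2}}=1-\frac1e-\frac{\gamma}{2ed}+O(d^{-2}).$$

**Proof.** All amounts on a node except possibly the last are at least 1, so there are at most $d$ of them. By concavity, $\ln(1+p/d)\ge(p/\gamma)\ln(1+\gamma/d)$. Thus a full node has $P_j\ge Q$.

Let $\pi_j=\min\{1,(P_j-1)/(Q-1)\}$. Give a chunk of size $c$ the value $z=c(1-\pi_j)$, where $j$ is its chosen node and $\pi_j$ is taken before the update. At the end, $z/c+\pi_{j'}\ge1$ for every reachable node $j'$. Weak duality gives $\mathrm{OPT}^*\le\sum z+d\sum_j\pi_j$.

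Serving an amount $p$ of a chunk raises the right side by at most

$$\frac{pQ}{Q-1}+(c-p)(1-\pi_j).$$

The last term is positive only when $j$ becomes full. In that case $Q-P_j\le Qp/d$ and $(c-p)p\le1$, so the term is at most $Q/(d(Q-1))$. At most $\mathrm{ALG}/d$ nodes become full. Hence $\mathrm{OPT}^*\le(1+d^{-2})\,\mathrm{ALG}\cdot Q/(Q-1)$. □

### 4.2 The Randomized Algorithm

No scheme that rounds arbitrary fractional solutions can lose less than order $1/d$, even offline. Take one hub and $2d$ other nodes, all of capacity 1. Give each of the other nodes a task of demand $1+1/(2d)$ that reaches only that node and the hub. Then $\mathrm{OPT}^*=2d+1$, whereas $\mathrm{OPT}=2d+1/2$. LR therefore lets the allocation react to its own rounding errors.

#### 4.2.1 Preliminaries

Until Theorem 4, we assume $B\le B_j\le2B$ for all $j$.

**Definition 1.** *(Schedule) A schedule consists of heights $h_1,\dots,h_L\in(0,1/64]$ and grains $b\ge\delta_1\ge\dots\ge\delta_L>0$, where $h_{L+1}:=1-\sum_{l\le L}h_l\ge0$.*

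In each layer $l$, a task is first divided into *tentative* pieces. A lottery may then change these into different *actual* pieces, and only actual pieces are served.

**Definition 2.** *(Debt and Cell) The debt $D_{j,l}$ is the actual load minus the tentative load of node $j$ in layer $l$, over the whole input. Put $D_{j,0}=0$. In layer $l$, node $j$ owns a cell of size*

$$S_{j,l}=h_lB_j-D_{j,l-1}.\tag{4}$$

Each task also has a private *exit cell* of infinite size in every layer. The actual piece in its exit cell is passed to the next layer.

In each layer, every node cell draws a *rank*. Every cell $c$, including each exit cell, draws an *offset* $U_c$, and every task $i$ draws a *coin* $W_i$. All these variables, over all layers, are independent and uniform on $[0,1)$.

#### 4.2.2 The Layered Ranking Algorithm

To *pour* task $i$ into layer $l$, visit the cells of $C(i)$ by increasing rank, and then the exit cell. Put as much as possible in each. The room in a cell is its size minus its *tentative* load.

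A tentative piece that fills its cell is a *closing piece*. A task has at most one other positive piece in a layer, which we call its *tail*. A tail is *short* if its size $f$ is less than $\delta_l$.

**Definition 3.** *(Lottery) A short tail on cell $c$ stakes its whole size $f$. The closing pieces of the same task and layer stake a total of $\delta_l-f$, taken greedily in pouring order. One participant wins all the stakes.*

*Let $Z$ be the total tentative size of the earlier short tails on $c$. The tail wins if $(Z,Z+f]$ contains a point of $\delta_l(U_c+\mathbb Z)$. Otherwise, the task's coin selects a closing piece with probability proportional to its stake.*

**Algorithm 1.** Layered Ranking (LR), on the arrival of task $i$

1. Set $q_{i,1}\leftarrow b_i$, and $q_{i,l}\leftarrow0$ for $l>1$.
2. For $l=1,\dots,L$, as long as $q_{i,l}>0$:
   - Pour the amount $q_{i,l}$ into layer $l$.
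   - If there is a short tail, hold the lottery.
   - Serve the actual pieces that lie in node cells.
   - Set $q_{i,l+1}$ to the actual piece in the exit cell.
3. Discard $q_{i,L+1}$.

The tentative pieces of a layer do not depend on that layer's offsets or coins. Given these pieces, a participant with stake $s$ wins with probability $s/\delta_l$. Every lottery is therefore *fair*: each actual piece has its tentative size as its expectation.

#### 4.2.3 Example

Let $\delta_l=1$, and pour the amount 3 into two cells with room 2.7 and 5. The closing piece is 2.7 and the tail is 0.3, so the closing piece stakes 0.7. With probability 0.3 the actual pieces are $(2,1)$, and the debts change by $(-0.7,+0.7)$. Otherwise the pieces are $(3,0)$, and the debts change by $(+0.3,-0.3)$. In neither case does the second node spend a slot on an amount below 1.

### 4.3 Competitive Analysis of LR

Call a schedule *admissible* if, for each $l\le L$, either $4\delta_l\le h_{l+1}B$ or layer $l$ never holds a lottery. Lemmas 1, 3 and 4 assume an admissible schedule. Put $\bar S=5B/128$.

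#### 4.3.1 Feasibility

**Lemma 1.** *LR is a well-defined online algorithm, and every run satisfies (1). Moreover,*

$$h_lB_j/2\le S_{j,l}\le h_l(B_j+B/2)\le\bar S.\tag{5}$$

*If $\Omega_{j,l}$ is the actual load of node $j$ in layer $l$, then the number of its positive actual pieces in that layer is at most*

$$1+\min\{\Omega_{j,l}/\delta_l,\ S_{j,l}/\delta_l+1\}.\tag{6}$$

**Proof.** A positive actual tail has size at least $\delta_l$, and the grains do not increase. Hence each $q_{i,l}$ with $l\le L$ is either 0 or at least $\delta_l$, so the closing pieces can always pay their stakes. Lotteries preserve a task's total, so no task is served beyond its demand.

If $q_{i,l+1}>0$, then the pouring of task $i$ reached the exit cell of layer $l$. All cells of $C(i)$ in that layer are then closed, and their debts are final. Thus each size (4) is known when it is first needed.

Suppose that the short tails on a cell have total tentative size $Z$. Their intervals partition $(0,Z]$, so the number of winners among them is $\lfloor Z/\delta_l\rfloor$ or $\lceil Z/\delta_l\rceil$. They contribute at most $\delta_l$ to the absolute debt. The cell has at most one closing piece, which changes by at most $\delta_l$. Therefore $|D_{j,l}|\le2\delta_l$, and admissibility gives $|D_{j,l}|\le h_{l+1}B/2$. This yields (5), by induction on $l$.

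Since $\Omega_{j,l}\le S_{j,l}+D_{j,l}$, the debts telescope:

$$\sum_l\Omega_{j,l}\le(1-h_{L+1})B_j+D_{j,L}\le B_j.$$

Finally, all positive actual pieces except the closing piece are tails of size at least $\delta_l$. Their number is at most $\Omega_{j,l}/\delta_l$. It is also at most $(S_{j,l}-Z)/\delta_l+\lceil Z/\delta_l\rceil$. This proves (6). □

#### 4.3.2 Stability of Pouring

**Lemma 2.** *Pour amounts $q=(q_i)$, in arrival order, into a fixed ordered list of cells of sizes $S=(S_j)\ge0$. Let $v(q,S)$ be the vector of amounts left over. Then $v$ is nondecreasing in $q$ and nonincreasing in $S$, and*

$$\|v(q,S)-v(q',S')\|_1\le\|q-q'\|_1+\|S-S'\|_1.$$

**Proof.** The piece of task $i$ in a reachable cell $j$ is the smaller of two quantities: what earlier cells leave of the task, and what earlier tasks leave of the cell. We may therefore compute the pieces cell by cell, and it suffices to treat one cell of size $S$.

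This cell does not affect tasks that cannot reach it. For the others, with sums restricted to them, it maps

$$q_i\mapsto\min\Big\{q_i,\ \Big(\sum_{i'\le i}q_{i'}-S\Big)^+\Big\}.$$

This map is monotone as claimed, and its outputs sum to $(\sum_iq_i-S)^+$.

The outputs for $(q,S)$ and $(q',S')$ both lie between those for $(q\wedge q',S\vee S')$ and $(q\vee q',S\wedge S')$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. The totals of these two extreme outputs differ by at most $\|q-q'\|_1+|S-S'|$. □

#### 4.3.3 Bounded Influence of the Debts

Fix a solution $\omega^*$ attaining $\mathrm{OPT}^*$, and let $a_{ij}=\omega^*_{ij}/b_i$. Then

$$\sum_ja_{ij}\le1,\qquad\sum_ia_{ij}b_i\le B_j.\tag{7}$$

Fix a layer $l$ and $y\in[0,1]$. Let $v_i(y)$ be what remains of $q_{i,l}$ when all tasks are poured into only the node cells of rank below $y$. Define $v_i^{-j}(y)$ in the same way, with the layer-$l$ cell of node $j$ omitted. Put

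$$N_j(y)=\sum_ia_{ij}v_i^{-j}(y).$$

This measures the unserved demand that the optimum would send to $j$. By (7), $0\le N_j(y)\le B_j$.

**Lemma 3.** *For all $l$, $j$ and $y$, $E[\min\{S_{j,l},N_j(y)\}]\ge h_lE[N_j(y)]$.*

**Proof.** Write $S=S_{j,l}$ and $N=N_j(y)$. If $l=1$, or if layer $l-1$ never holds a lottery, then $S=h_lB_j\ge h_lN$ and the claim follows. Otherwise, $\delta:=\delta_{l-1}\le h_lB/4\le B/256$.

Condition on all layers before $l-1$ and on the ranks of layer $l-1$. This fixes the tentative pieces of layer $l-1$. The debt $D_{j,l-1}$ then depends on at most three variables of that layer, which we call *free*:

- the offset of the cell of $j$;
- if a task $i$ closes that cell and has a short tail on a cell $c$, the offset $U_c$ and the coin $W_i$.

Condition further on all other offsets and coins of layer $l-1$, and on the ranks of layer $l$. The free variables remain independent and uniform. By fairness, $S$ has conditional mean $h_lB_j$.

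Compare any two settings of the free variables. Apart from the lottery of task $i$, a lottery can change its winner only if its tail lies on a cell with a free offset and wins in one of the two settings. In each setting, at most $\bar S/\delta+1$ tails win on any cell. Hence at most $4(\bar S/\delta+1)+1$ lotteries change their winner.

Each such change moves the amount $\delta$ from one cell to another. It alters the amounts $q_{\cdot,l}$ and the sizes $S_{\cdot,l}$ by at most $2\delta$ in total. By Lemma 2 and $a_{ij}\le1$, the two values of $N$ differ by at most

$$8\bar S+10\delta\le90B/256.\tag{8}$$

There are now two cases.

*Case 1: $N\ge\bar S$ in every setting.* Then $\min\{S,N\}=S$. Its conditional mean is $h_lB_j$, which is at least $h_l$ times the conditional mean of $N$.

*Case 2: $N<\bar S$ in some setting.* By (8), $N<100B/256<B_j/2$ in every setting. By (5), $S\ge h_lB_j/2\ge h_lN$. So $\min\{S,N\}\ge h_lN$ in every setting.

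Averaging over the conditioning proves the lemma. □

#### 4.3.4 Progress Across Layers

**Lemma 4.** $E[\mathrm{ALG}]\ge\big(1-e^{-(1-h_{L+1})}\big)\mathrm{OPT}^*$.

**Proof.** Fix a layer $l$, and let $T(y)=\sum_i(b_i-v_i(y))$. If the cell of $j$ has rank $y$, its tentative load is

$$\min\Big\{S_{j,l},\sum_{i:\,j\in C(i)}v_i^{-j}(y)\Big\}\ge\min\{S_{j,l},N_j(y)\}.$$

The rank of this cell is uniform and independent of $S_{j,l}$ and $v^{-j}$. Hence $E[T(y)]$ is absolutely continuous and, for almost every $y$,

$$\frac{d}{dy}E[T(y)]\ge h_l\sum_jE[N_j(y)]\ge h_l\sum_{i,j}a_{ij}E[v_i(y)]\ge h_l\big(\mathrm{OPT}^*-E[T(y)]\big).$$

The first inequality is Lemma 3. The second is the monotonicity in Lemma 2. The third uses $\sum_{i,j}a_{ij}b_i=\mathrm{OPT}^*$, $v_i(y)\le b_i$ and (7). It follows that $e^{h_ly}(\mathrm{OPT}^*-E[T(y)])$ is nonincreasing.

Let $R_l=\mathrm{OPT}^*-\sum_iE[b_i-q_{i,l}]$. We have $v_i(0)=q_{i,l}$, and fairness gives $E[v_i(1)]=E[q_{i,l+1}]$. Therefore $R_{l+1}\le e^{-h_l}R_l$. Since $R_1=\mathrm{OPT}^*$ and $R_{L+1}=\mathrm{OPT}^*-E[\mathrm{ALG}]$, the lemma follows. □

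We can now prove the main result, which allows unequal capacities.

**Theorem 4.** *Let $B=\min_jB_j$, and let $k\ge6$ be an integer. Suppose that every node satisfies*

$$V_j\ge B_j/b+22(k+57)\lfloor B_j/B\rfloor.$$

*Then LR, with a suitable schedule, is feasible for Problem 1 on every run, and*

$$E[\mathrm{ALG}]\ge(1-1/e-2^{-k})\,\mathrm{OPT}^*.$$

**Proof.** Treat node $j$ as $\lfloor B_j/B\rfloor$ equal nodes. Their capacities lie in $[B,2B]$, and $\mathrm{OPT}^*$ is unchanged. It suffices to show that a resulting node of capacity $B'$ receives at most $B'/b+22L$ pieces, where $L=k+57$.

For $l\le L$, choose

$$h_l=\min\{2^{-6},2^{57-l}\},\qquad\delta_l=\min\{b,\ h_{l+1}B/4\}.$$

Then $h_{L+1}=2^{-k}$, and the schedule is admissible.

If $\delta_l=b$, then (6) allows at most $1+\Omega_{j,l}/b$ pieces in layer $l$. Otherwise $\delta_l\ge h_lB/8$ and $S_{j,l}\le5h_lB/2$, so (6) allows at most 22. Summing over the layers gives the required bound.

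By Lemma 4, the ratio is at least $1-e^{-1+2^{-k}}\ge1-1/e-2^{-k}$. □

**Corollary 1.** *Fix $\eta>0$. On identical nodes with all demands at least $(1+\eta)B/d$, LR has ratio $1-1/e-2^{-\Omega(d)}$ against $\mathrm{OPT}^*$ as $d\to\infty$.*

**Proof.** Apply Theorem 4 with $k=\lfloor\eta d/(22(1+\eta))\rfloor-57$. □

### 4.4 The Exact Ratio for Quantized Demands

**Theorem 5.** *Let the nodes be identical, and let $B$ and all demands be integer multiples of a known $g>0$. If*

$$d\ge B/b+24\big(64+\log_2(B/g)\big),$$

*then LR, with a suitable schedule, is feasible for Problem 1 on every run, and $E[\mathrm{ALG}]\ge(1-1/e)\mathrm{OPT}^*$.*

**Proof.** Let $n=B/g$, and scale so that $g=64$. Round $b$ up to an integer, which is still a lower bound on the demands.

We specify the heights through the integers $A_l=h_lB$. Put $A_1=\dots=A_{63}=n$. Let each further $A_l$ be half of the remaining capacity, rounded up, until none remains. Then $L\le64+\log_2n$, $A_{L+1}=0$, and $A_{l+1}\le A_l\le2A_{l+1}+1$. Choose

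$$\delta_l=\min\big\{b,\ \max\{1,\lfloor A_{l+1}/4\rfloor\}\big\}.$$

By induction on the layers, all sizes, pieces, stakes and debts are integers. A layer with $\delta_l=1$ thus has no short tail, and every other layer has $4\delta_l\le A_{l+1}$. The schedule is therefore admissible, and Lemma 4 with $h_{L+1}=0$ gives the ratio.

If $\delta_l<b$, then $A_{l+1}\le4\delta_l+3$, so $A_l\le15\delta_l$. By (5), $S_{j,l}\le22.5\,\delta_l$, and (6) allows at most 24 pieces. A layer with $\delta_l=b$ has at most $1+\Omega_{j,l}/b$ pieces. A node thus receives at most $B/b+24L\le d$ pieces. □

By Theorem 2, the ratio in Theorem 5 is optimal when $b\le B$.

### 4.5 Discussions

- *Necessity of the Logarithm.* Theorem 2 shows that $\lceil B/b\rceil$ slots can be too few for the ratio $1-1/e$ against $\mathrm{OPT}^*$. We do not know whether a constant number of further slots suffices for arbitrary real demands.
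- *Size of the Constants.* The constants are not optimized, and Theorems 4 and 5 ask for more than a thousand spare slots. They describe asymptotic behavior and give no guarantee for the small nodes used in the experiments of [1].
- *Unequal Nodes.* In Theorem 4 the number of spare slots grows with $B_j/B$. We have not determined whether this is necessary.
- *Departures.* The algorithms in [1] release resources when a task finishes. LR needs a closed cell to stay closed, so our analysis does not cover departures.

## 5 CONCLUSION

We studied the cost of process slots in ROTO-LP for identical nodes, a common price and no departures. With demands of at least $B/d$, the best deterministic algorithms lose $\Theta(1/d)$ relative to $1-1/e$, and this loss persists when every task is as large as a node. With randomization, the loss is exponentially small in the number of slots beyond $B/b$. For quantized demands, logarithmically many such slots remove it entirely.
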